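# On Robust Versus Strong Robust Safety under Output Feedback: Sharp Sensing and Sampling Margins for Lipschitz Plants with Regular Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control loop that tolerates a perturbation of its dynamics need not tolerate any perturbation of its measurements. We show that this gap can be closed by redesigning the controller, with no observability assumption. The plant is a differential inclusion with a compact input set. On the safe region it is bounded and Lipschitz, and its output map is a uniform submersion with Lipschitz derivative. Suppose that some well-posed controller, reading the exact output in continuous time, ensures safety with a margin $\varepsilon\le1$ on the dynamics and on the initial and unsafe sets. Then, for each $\eta\in(0,\varepsilon]$, a sample-and-hold controller ensures safety with margin $\varepsilon-\eta$ under bounded sensor errors. Neither the admissible error nor the sampling period depends on the original controller. They are of orders $\eta^3$ and $\eta^2$ for input-affine plants with a polytopic input set, and of orders $\eta^{m+3}$ and $\eta^{m+2}$ for $m$ inputs entering in a Lipschitz way. When the input term is additive and does not act on the output's velocity, errors of order $\eta^2$ are admissible. These five exponents are optimal for Lipschitz plants, and the submersion assumption cannot be dropped. Finally, for a bounded safe region and a compact initial set, robust safety with an exact sensor is achievable if and only if there is a finite family of smooth barrier functions, and if and only if a finite-state controller tolerates both perturbations.

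## I. Introduction

Safe controllers are usually designed as if the output were known exactly and at every instant. They are implemented with sensors that are sampled and noisy. It is therefore important to know whether a task that is feasible with an ideal sensor remains feasible with a real one, and how good the real sensor has to be.

### A. Motivation

We consider the plant
$$
\Sigma:\qquad \dot x\in F(x,u),\qquad y=h(x),\qquad x\in\mathbb R^n,\ u\in U,\ y\in\mathbb R^p, \tag{1}
$$
with a nonempty initial set $X_o$ and a closed unsafe set $X_u$. The safe region is $\Omega:=\mathbb R^n\setminus X_u$.

Maghenem and Karaki [1] distinguish *robust safety*, in which only the velocity is perturbed, from *strong robust safety*, in which the measured state is perturbed too. They treat a given loop $\dot x=u$, $u\in F(x)$. The two notions agree when $F$ is continuous [1, Theorem 1]. They differ when $F$ is discontinuous, and their versions with constant margins differ as well [1, Examples 1 and 2].

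A designer, however, may change the controller, and rarely measures the whole state. This leads to the following question.

> If some output feedback is safe under perturbations of the dynamics, is there an output feedback that is also safe under perturbations of the measurements? If so, how large can those perturbations be?

The difficulty is that an exact output carries information at an unlimited rate. An ideal controller can differentiate it. It can also test every input value with pulses so short that they barely move the plant, and read the response in $\dot y$. Any sensor noise destroys both mechanisms.

### B. Background

Converse theorems relating robust safety to barrier functions are proved in [1]–[4]. They concern a fixed closed loop.

When the state is measured, the effect of sensor noise is well understood. A memoryless feedback may be unable to tolerate it [5], whereas a guide system [6] or a sampling clock [7], [8] restores robustness. These constructions use the fact that the measurement locates the state.

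With partial measurements, the available results use additional structure. Sampled output feedback is built in [9] from observability. Emulation results such as [10] give a sampling period that depends on Lyapunov estimates for the particular loop. Barrier conditions under estimation errors [12]–[14] start from an estimator with a known error bound. For the special task of differentiating a signal with bounded second derivative, noise of size $\delta$ causes an error of order $\sqrt\delta$ [11].

Completeness of finite abstractions is proved in [15] for state measurements and a sampling period that is given or bounded below. Output feedback is treated in [16] for discrete-time systems with finitely many outputs, where completeness is relative to the existence of a suitable finite abstraction. To our knowledge, no sensing or sampling margin was known that is valid for all output feedbacks of a nonlinear plant.

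### C. Contributions

We answer the question for plants that are bounded and Lipschitz on $\Omega$, with an output map that is a uniform submersion (Assumption 1). Theorem 1 shows that giving up an amount $\eta$ of the robustness margin of any well-posed controller buys the following.

| Plant | Sensor error | Sampling period |
|---|---|---|
| Input-affine, $U$ a polytope | $\eta^3$ | $\eta^2$ |
| Lipschitz in $m$ inputs | $\eta^{m+3}$ | $\eta^{m+2}$ |

If the input term is additive and does not act on $\dot y$, the sensor error improves to $\eta^2$. The constants depend neither on the controller nor on the dimensions $n$ and $p$.

Theorem 2 shows that these five exponents are optimal for Lipschitz plants. Example 1 shows that even the qualitative answer is negative for some $C^\infty$ output maps with critical points. For bounded $\Omega$ and compact $X_o$, Theorem 3 characterizes robust safety under ideal output feedback by finitely many barrier functions.

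In the proof of Theorem 1, the original controller is never connected to the plant. It is fed a synthetic output assembled from recorded responses of the plant. That signal is the *exact* output of a virtual solution, which stays close to the true one, although neither solution is known to the controller.

Three earlier ideas are related to this construction: the guide of [6], the test inputs used in [17] to identify disturbances from exact state measurements, and the per-action queues used in [18] to handle delayed feedback in online learning. Theorem 3 combines Theorem 1 with the classical subset construction [16], [19] and a perturbation argument of the type used in [3], [4], [15].

Section II contains preliminaries and Section III formulates the problem. The margins are established in Section IV, and the converse theorem in Section V.

**Notation.** $\mathbb B$ is the closed Euclidean unit ball, $|x|_S$ is the distance from $x$ to $S$ (infinite if $S=\emptyset$), and $|S-S'|_H$ is the Hausdorff distance. The maximum norm is $|\cdot|_\infty$. For a matrix $H$ of full row rank, $H^+:=H^\top(HH^\top)^{-1}$. We write $s_+:=\max\{s,0\}$ and $\operatorname{sat}s:=\min\{1,s_+\}$.

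## II. Preliminaries

### A. The Plant

Throughout, $U$ is a compact metric space, $F$ is continuous on $\mathbb R^n\times U$ with nonempty, compact, convex images, and $h$ is continuously differentiable.

**Assumption 1.** There is $L\ge1$ such that, for all $x,x'\in\Omega$ and $u\in U$, the matrix $Dh(x)$ has full row rank and
$$
F(x,u)\subset L\mathbb B,\qquad \|Dh(x)\|\le L,\qquad \|Dh(x)^+\|\le L,
$$
$$
|F(x,u)-F(x',u)|_H\le L|x-x'|,\qquad \|Dh(x)-Dh(x')\|\le L|x-x'|.
$$

The conditions on $h$ hold, for instance, when some coordinates of $x$ are measured. The sets $F(x,u)$ may be large, so persistent disturbances are allowed.

To include sliding modes, we allow relaxed inputs, that is, probability measures $\mu$ on $U$. Ordinary inputs are Dirac masses. For a continuous function $v$ on $U$ we write $v(\mu):=\int v\,d\mu$. The set $F(x,\mu)$ is the compact convex set whose support function is the $\mu$-average of those of the sets $F(x,u)$. It obeys the same bounds as $F$. An input signal is a weakly measurable map $t\mapsto\mu(t)$.

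**Definition 1 (Quadrature).** A quadrature of size $N$ and error $\alpha$ consists of nodes $u_1,\dots,u_N\in U$ and continuous weights $\theta_j:U\to[0,1]$, with sum one, such that
$$
\sum_{j=1}^N\theta_j(u)F(x,u_j)\subset F(x,u)+\alpha\mathbb B\qquad\forall (x,u)\in\Omega\times U. \tag{2}
$$

Averaging support functions shows that (2) also holds for relaxed inputs.

**Remark 1.** If $U$ is finite, one can take $N=|U|$ and $\alpha=0$. If $F(x,u)=G(x)+g(x)u$ and $U$ is a polytope, one can take the vertices as nodes, the barycentric coordinates of a triangulation as weights, and $\alpha=0$. If $U\subset[0,1]^m$ and $F$ is $L$-Lipschitz in $u$, a partition of unity subordinate to balls of radius $\alpha/L$ gives $N\le C(m,L)\alpha^{-m}$ for $\alpha\in(0,1]$. If $\Omega$ is bounded, uniform continuity gives in the same way a quadrature for every $\alpha>0$.

### B. Controllers: Concept of Solutions and Well-Posedness

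A *history* of length $t\ge0$ is a pair $(y,\mu)$, where $y:[0,t]\to\mathbb R^p$ is any function and $\mu$ is an input signal on $[0,t)$. We identify a controller with the histories it can produce.

**Definition 2 (Well-posed controller).** A controller is a set $\mathcal C$ of histories with the following properties.

- **W1.** $\mathcal C$ contains all histories of length zero and all initial segments of its elements.
- **W2.** For every $(y,\mu)\in\mathcal C$ of length $t$, every $t'>t$, and every continuous $v:U\to\mathbb R^p$, there is an extension in $\mathcal C$ of length $t'$ with
$$y(s)=y(t)+\int_t^s v(\mu(r))\,dr\qquad\forall s\in[t,t'].$$

Property W2 asks only that the loop formed with an integrator $\dot y=v(u)$ has solutions. It holds for every causal law with a positive delay, however small. It also holds for dynamic feedbacks $\dot z\in A(z,y)$, $\operatorname{supp}\mu\subset\kappa(z,y)$, where $A$ and $\kappa$ are upper semicontinuous with nonempty compact images, and $A$ has convex images and linear growth. No bound is imposed on memory, gain, or bandwidth.

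A controller is *sampled with period $\tau$* if, on each interval $[i\tau,(i+1)\tau)$, it applies a constant ordinary input that is a function of $y(0),y(\tau),\dots,y(i\tau)$. This function is defined for all sequences of samples.

**Definition 3 (Concept of solutions).** An $(\varepsilon,\delta)$-solution under $\mathcal C$ is an absolutely continuous map $x:[0,t]\to\mathbb R^n$ for which some $(y,\mu)\in\mathcal C$ of length $t$ satisfies
$$
\dot x(s)\in F(x(s),\mu(s))+\varepsilon\mathbb B\ \text{ for almost all } s,\qquad |y(s)-h(x(s))|\le\delta\ \text{ for all } s .
$$

## III. Problem Formulation

**Definition 4 (Safety with margins).** A controller is $(\varepsilon,\delta)$-safe if every $(\varepsilon,\delta)$-solution with $|x(0)|_{X_o}\le\varepsilon$ satisfies $|x(s)|_{X_u}>\varepsilon$ for all $s$.

Thus $(\varepsilon,0)$-safety with $\varepsilon>0$ is uniform robust safety, with a tolerance on the two sets. When also $\delta>0$, it is the output-feedback form of uniform strong robust safety. Indeed, under Assumption 1, small perturbations of the arguments of $F$ and $h$ are absorbed by $\varepsilon$ and $\delta$. Safety is preserved when either margin is decreased.

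The problem is to pass from an $(\varepsilon,0)$-safe controller to an $(\varepsilon',\delta)$-safe one, with $\varepsilon'$ close to $\varepsilon$ and $\delta>0$. Some condition on the sensor is needed.

**Example 1.** Let $Z\subset\mathbb R^2$ be the closure of $\{(r,\sin(1/r)):0<|r|\le1\}$. This set is connected, but no path in it joins a point with $a_1<0$ to a point with $a_1>0$. Let $\varphi:\mathbb R^2\to[0,1]$ be $C^\infty$, constant outside a compact set, and zero exactly on $Z$. With $U=[-1,1]$, consider
$$
\dot a=0,\qquad \dot b=\tanh b,\qquad \dot z=u-\tanh z,\qquad y=\varphi(a)\tanh b,
$$
$$
X_o=\{a=(-1,-\sin1),\ b=\pm1,\ z=0\},\qquad X_u=\{a_1\ge1,\ bz\le0\}.
$$
Assumption 1 holds, except for the rank condition and the bound on $Dh^+$.

The controller $u(t)=\operatorname{sign}\int_0^{\lfloor t\rfloor}y$, with $\operatorname{sign}0=0$, is $(\varepsilon,0)$-safe for $\varepsilon=1/100$. By symmetry, take $b(0)>0$. Then $b\ge1-\varepsilon$, $u\ge0$, and $z\ge-2\varepsilon$ at all times. The path $a$ must leave $Z$ before $a_1$ first reaches $1/2$. At most one time unit after that instant, $u=1$ forever. Since then $\dot z\ge1/5$ while $z\le1$, we have $z\ge1$ permanently after six more units. But $a_1$ needs at least $49$ units to go from $1/2$ to $1-\varepsilon$.

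However, no controller is $(\varepsilon,\delta)$-safe with $\varepsilon,\delta>0$. The open set $\{\varphi<\delta\}$ contains the connected set $Z$, so it contains a polygonal path from $(-1,-\sin1)$ to $(1,\sin1)$. Let the perturbation move $a$ along this path at speed $\varepsilon$. A history with $y\equiv0$, which exists by W1–W2, is compatible with both $b(0)=1$ and $b(0)=-1$. The two solutions have the same $z$, so one of them ends in $X_u$. ∎

## IV. Uniform Sensing and Sampling Margins

### A. Sufficient Margins

**Theorem 1.** *Let Assumption 1 hold. There is $c>0$, depending only on $L$, with the following property. Let $0<\eta\le\varepsilon\le1$, let $\mathcal C$ be an $(\varepsilon,0)$-safe controller, and let $F$ have a quadrature of size $N$ and error $\eta/2$. Suppose that one of the following conditions holds.*

- **C11.** $0\le\delta\le c\eta^3/N$.
- **C12.** $0\le\delta\le c\eta^2$, *and on $\Omega\times U$ one has $F(x,u)=G(x)+g(x,u)$ with $Dh(x)g(x,u)=0$. Here $g$ is single valued and continuous, and $G$ and $g$ are bounded by $L$ and $L$-Lipschitz in $x$.*

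*Then there is an $(\varepsilon-\eta,\delta)$-safe sampled controller $\mathcal D$, with values in the nodes of the quadrature and with period $\tau\ge c\eta^2/N$.*

*Moreover, every $(\varepsilon-\eta,\delta)$-solution under $\mathcal D$ starting within $\varepsilon-\eta$ of $X_o$ stays, at each time, within $\eta$ of one $(\varepsilon,0)$-solution under $\mathcal C$ starting within $\varepsilon$ of $X_o$.*

*Proof.* Put $\varepsilon':=\varepsilon-\eta$ and $\gamma:=c_o\eta$. The constants in $O(\cdot)$ depend only on $L$. We take $c_o\in(0,1]$ so small, depending only on $L$, that each of the finitely many $O(\gamma)$ bounds below is less than $\eta/2$. Define
$$
T:=\gamma,\qquad J:=\lceil1/\gamma\rceil,\qquad M:=N(J+1),\qquad \tau:=\frac TM,\qquad \sigma:=\frac T{NJ}.
$$
Then $\tau\ge\gamma^2/(3N)$. With $c:=c_o^3/3$, the period is as claimed, C11 gives $\delta\le\gamma\tau$, and C12 gives $\delta\le\gamma T$. Each *window* $W_k:=[kT,(k+1)T]$ is divided into $M$ *slots* of length $\tau$.

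The first four steps assume C11.

**1st step: the controller.** The controller $\mathcal D$ stores a *virtual history* $(\hat y,\mu)\in\mathcal C$. Initially it has length zero and $\hat y(0)=y(0)$. At the start of $W_k$ it has length $kT$.

Suppose that $u_j$ is applied on the $i$-th slot $[t,t+\tau)$ of $W_k$. This produces a *record* of type $j$, with value
$$v_i:=\frac{y(t+\tau)-y(t)}{\tau}$$
and with a *usage* $\sigma_i$, initially zero.

On the first $N$ slots of $W_k$, the controller applies $u_1,\dots,u_N$. It then holds one current record $i(j)$ of each type $j$, and it repeats the following operations.

1. Using W2, extend the virtual history to length $(k+1)T$ with
$$
v(u):=\sum_j\theta_j(u)\,v_{i(j)}+\frac{y(kT)-\hat y(kT)}{T}. \tag{3}
$$
Along this extension, let each usage $\sigma_{i(j)}$ grow at rate $\theta_j(\mu(s))$. Cut the extension at the first time a current usage reaches $\sigma$, if there is such a time.
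2. If the virtual history has length $(k+1)T$, apply $u_1$ on all remaining slots of $W_k$, give them usage zero, and stop. Otherwise, for each $j$ whose current record has usage $\sigma$, apply $u_j$ on the next slot and make the new record current.

Operation 1 is a computation on past samples and occupies no slot. We fix once and for all a choice of the extensions given by W2.

The usages add up to the virtual time elapsed in $W_k$, which is at most $T$. Hence at most $T/\sigma=NJ$ records are replaced. So the loop terminates, and the $M=N+NJ$ slots suffice. This defines a sampled controller for every sequence of samples.

At the end of the window, $0\le\sigma_i\le\sigma$ and $\sum_i\sigma_i=T=M\tau$. Therefore
$$
\sum_{i=1}^M|\sigma_i-\tau|=2\sum_{i=1}^M(\sigma_i-\tau)_+\le2M(\sigma-\tau)=\frac{2T}J\le2\gamma T. \tag{4}
$$

**2nd step: the induction.** Let $x$ be an $(\varepsilon',\delta)$-solution under $\mathcal D$ with $|x(0)|_{X_o}\le\varepsilon'$. We construct, window by window, a map $\xi$ with the following property.

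> $(\star_k)$ On $[0,kT]$, $\xi$ is an $(\varepsilon,0)$-solution under $\mathcal C$ with history $(\hat y,\mu)$ and $|\xi(0)|_{X_o}\le\varepsilon$. The error $E_k:=x(kT)-\xi(kT)$ satisfies $|E_k|\le C_1\gamma T\le T$.

The constant $C_1$ is the larger of the constants obtained below for $E_0$ and $E_{k+1}$. The bound on $E_{k+1}$ will use only $|E_k|\le T$, so this is not circular.

The point $x(0)$ is an $(\varepsilon,0)$-solution of length zero under $\mathcal C$. Hence $x(0)+\varepsilon\mathbb B\subset\Omega$. Apply Lemma 1 in the Appendix at $x(0)$, with $w=0$ and with the affine path from $h(x(0))$ to $y(0)$, whose speed is at most $\delta/T\le\gamma$. Call the endpoint $\xi(0)$. Then $h(\xi(0))=\hat y(0)$ and $E_0=O(\gamma T)$, so $(\star_0)$ holds.

Assume $(\star_k)$, and put $\xi_k:=\xi(kT)$ and $H:=Dh(\xi_k)$. Safety of $\mathcal C$ gives $\xi_k+\varepsilon\mathbb B\subset\Omega$. In this ball the speed of $x$ is at most $L+1$. Hence $x$ stays in the ball on $W_k$, and $x-\xi_k=O(T)$ there. If $x$ ends inside $W_k$, we continue it without perturbations to the end of the window.

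**3rd step: lifting the virtual output.** For the $i$-th slot $[t,t+\tau)$, let
$$w_i:=\frac{x(t+\tau)-x(t)}{\tau}.$$
This vector is unknown to the controller. If the slot has type $j$, convexity and Assumption 1 give
$$
w_i\in F(\xi_k,u_j)+(\varepsilon'+O(T))\mathbb B,\qquad |w_i|\le L+1. \tag{5}
$$
Since $Dh(x)=H+O(T)$ on $W_k$ and $\hat y(kT)=h(\xi_k)$, we also have
$$
|v_i-Hw_i|\le\frac{2\delta}\tau+O(T)=O(\gamma),\qquad |y(kT)-\hat y(kT)-HE_k|\le\delta+LT^2=O(\gamma T). \tag{6}
$$

Let $i(j,s)$ be the record of type $j$ that is current at virtual time $s\in W_k$. Define
$$
w(s):=\sum_j\theta_j(\mu(s))\,w_{i(j,s)}+\frac{E_k}T .
$$
Then $|w|\le L+2$, and (3) and (6) give $\dot{\hat y}-Hw=O(\gamma)$ almost everywhere. By Lemma 1, $\xi$ extends to $W_k$, inside $\Omega$, with
$$
h(\xi)=\hat y,\qquad \dot\xi-w=O(\gamma),\qquad \xi-\xi_k=O(T). \tag{7}
$$

**4th step: errors do not accumulate.** By the definition of the usages, $\int_{W_k}w=\sum_i\sigma_iw_i+E_k$. The true displacement over $W_k$ is $\sum_i\tau w_i$. So $E_k$ cancels, and (4) and (7) give
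$$
E_{k+1}=\sum_i(\tau-\sigma_i)w_i-\int_{W_k}(\dot\xi-w)=O(\gamma T).
$$
Next, (2), (5), (7), and $|E_k|/T\le C_1\gamma$ give, almost everywhere on $W_k$,
$$
\dot\xi\in F(\xi,\mu)+\big(\varepsilon'+\eta/2+O(\gamma)\big)\mathbb B\subset F(\xi,\mu)+\varepsilon\mathbb B. \tag{8}
$$
This proves $(\star_{k+1})$. On each window, $|x-\xi|=O(T)\le\eta$. Since $|\xi|_{X_u}>\varepsilon$, we conclude that $|x|_{X_u}>\varepsilon-\eta$.

**5th step: condition C12.** No records are needed in this case. At time $(k+1)T$, the controller extends the virtual history over $W_k$, using W2 with the constant
$$v=\frac{y((k+1)T)-y(kT)}{T}.$$
Thus $\hat y(kT)=y(kT)$ for all $k$. On $W_{k+1}$ it applies each $u_j$ during $n_j$ slots, where the nonnegative integers $n_j$ satisfy
$$
\sum_jn_j=M,\qquad \Big|n_j\tau-\int_{W_k}\theta_j(\mu)\Big|\le\tau .
$$
On $W_0$ it applies $u_1$.

Let $u(\cdot)$ be the input actually applied, and put
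$$
\Gamma_k:=\int_{W_k}g(x,u),\qquad d_k:=\frac1T\int_{W_k}\big(\dot x-g(x,u)\big).
$$
We repeat the induction with $E_k:=x(kT)+\Gamma_k-\xi_k$. The point $x(0)+\Gamma_0$ lies within $\varepsilon$ of $X_o$, and its output is within $\delta+O(T^2)$ of $y(0)$. Lifting from this point as in the 2nd step gives $(\star_0)$.

Under $(\star_k)$, the solution $x$, continued if necessary, stays within $O(T)$ of $\xi_k$ on $W_k\cup W_{k+1}$. Hence $d_k\in G(\xi_k)+(\varepsilon'+O(T))\mathbb B$. Using $Dh\,g=0$ and $\delta\le\gamma T$, we obtain
$$
\dot{\hat y}-Hd_k=O(\gamma),\qquad H\Gamma_k=O(T^2),\qquad HE_k=O(\gamma T).
$$
So Lemma 1 applies to
$$
w(s):=d_k+\sum_j\theta_j(\mu(s))\,g(\xi_k,u_j)+\frac{E_k}T,
$$
which is bounded by $2L+2$. This yields (7) and (8). Since $N\tau\le\gamma T$,
$$
E_{k+1}=\Gamma_{k+1}-\sum_jg(\xi_k,u_j)\int_{W_k}\theta_j(\mu)-\int_{W_k}(\dot\xi-w)=O(T^2+N\tau+\gamma T)=O(\gamma T).
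$$
The conclusion follows as in the 4th step. ∎

**Remark 2.** The theorem is not limited to safety. If $X_u=\emptyset$, every controller is safe, and Assumption 1 is required on all of $\mathbb R^n$. The last assertion then emulates an arbitrary controller. Because $\xi$ is built window by window, one $\xi$ serves on the whole of $[0,\infty)$. Tracking, reachability, and ultimate bounds are therefore inherited up to the error $\eta$. The theorem does not bound the computation needed between two samples.

### B. Optimality of the Exponents

The next result should be compared with Theorem 1 for $\eta=\varepsilon/2$.

**Theorem 2.** *For each case below, there is one single-valued plant with a scalar linear output, satisfying the bounds of Assumption 1 on $\mathbb R^n$ with $L=3$, that has the following property. For every $\varepsilon\in(0,1/2500]$, there are sets $(X_o,X_u)$ for which an $(\varepsilon,0)$-safe controller exists, while, with $\ell:=25\varepsilon$:*

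- **S21.** *(Plant of the form in C12, $U=[0,1]$.) Every $(0,\delta)$-safe controller has $\delta<\ell^2$.*
- **S22.** *(Input-affine plant, $U=[0,1]$.) Every $(0,\delta)$-safe controller has $\delta<\ell^3$. Every $(\varepsilon/2,0)$-safe sampled controller has $\tau\le200\,\ell^2$.*
- **S23.** *(Plant $3$-Lipschitz in $u$, $U=[0,1]^m$.) Every $(0,\delta)$-safe controller has $\delta<4^m\ell^{m+3}$. Every $(\varepsilon/2,0)$-safe sampled controller has $\tau\le200\cdot4^m\ell^{m+2}$.*

In the plant for S22, a hidden fault produces a signature of height $\ell$ and duration $2\ell$, at an unknown time. The signature appears only while the plant is being probed, and probing is limited to a total time $\ell$. These three factors give the cubic law.

*Proof.* Take $m=1$ in the first two cases. Here $u_1$ denotes the first component of $u$. The state is $(z,s,a,b,\lambda,r)$, with $a\in\mathbb R^m$, and the plant is
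$$
\dot z=\operatorname{sat}(b)\,\psi,\qquad \dot s=1,\qquad \dot a=0,\qquad \dot b=\dot\lambda=0,\qquad \dot r=u_1,\qquad y=z .
$$
In the three cases, respectively,
$$
\psi=(\operatorname{sat}\lambda-|s|)_+,\qquad \psi=u_1(\operatorname{sat}\lambda-|s|)_+,\qquad \psi=u_1\big(\operatorname{sat}\lambda-|s|-|u-a|_\infty\big)_+ .
$$
Let $\mathcal A:=[1/2,1]^m$ and
$$
X_o:=\{z=r=0,\ s\in[-2,-1],\ a\in\mathcal A,\ b\in\{0,1\},\ \lambda=\ell\},
$$
$$
X_u:=\{s=3,\ b=0,\ r\ge\ell\}\cup\{s=3,\ b=1,\ r\le\ell\}.
$$

**1st step: a safe controller with an exact sensor.** Let $P\subset\mathcal A$ be finite and $\varepsilon$-dense in the maximum norm, and put $\Delta:=\varepsilon^2/(3|P|)$. On each cycle $[i\varepsilon,(i+1)\varepsilon)\subset[0,3]$, apply each point of $P$ for a time $\Delta$. Apply $u=0$ at all other times. If $y$ rises by more than $2\varepsilon\Delta$ during one probe, raise an alarm and apply $u=(1,\dots,1)$ forever. The total probing time is at most $\varepsilon$.

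Consider an $(\varepsilon,0)$-solution starting within $\varepsilon$ of $(0,s_o,a_o,b_o,\ell,0)\in X_o$. Each of
$$s-s_o-t,\qquad a-a_o,\qquad b-b_o,\qquad \lambda-\ell,\qquad r-\int_0^tu_1$$
has norm at most $\varepsilon(1+t)$. So the solution can be within $\varepsilon$ of $X_u$ only for $t\in[3.9,5.1]$, and only near the part where $b=b_o$.

- If $b_o=0$, then $\dot z\le4\varepsilon\cdot29\varepsilon+\varepsilon\le2\varepsilon$ on $[0,3]$. There is no alarm, and $r\le8\varepsilon<\ell-\varepsilon$ up to time $5.1$.
- If $b_o=1$, consider the cycle containing the time $-s_o$, and suppose there is no alarm before the probe nearest to $a_o$. During that probe, $|s|\le5\varepsilon$, $|u-a|_\infty\le5\varepsilon$, and $\lambda\ge21\varepsilon$. Thus $\psi\ge11\varepsilon/2$ and $\dot z>2\varepsilon$. The alarm is raised by time $3$, so $r\ge0.9-7\varepsilon>\ell+\varepsilon$ on $[3.9,5.1]$.

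Hence this controller is $(\varepsilon,0)$-safe.

**2nd step: the sensor error.** Take a $(0,\delta)$-safe controller. By W1–W2, it has a history $(y,\mu)$ of length $5$ with $y\equiv0$. The unperturbed solution with $b=0$ and $s_o=-2$ is compatible with this history. Safety therefore gives
$$
\int_0^5u_1(\mu(t))\,dt<\ell. \tag{9}
$$

Now apply the same input with $b=1$ and any $(s_o,a)\in[-2,-1]\times\mathcal A$. By (9), the unperturbed trajectory enters $X_u$ at time $3-s_o\le5$. It cannot be compatible with $y\equiv0$, so $z$ exceeds $\delta$ by that time. As $z$ is nondecreasing,
$$
\delta<\int_0^5\psi\,dt\qquad\text{for all }(s_o,a).
$$
In the first case the integral equals $\ell^2$.

Put $\nu:=0$ in the second case and $\nu:=m$ in the third. For fixed $t$ and $u$, the mean of $\psi$ over $(s_o,a)$ is at most $u_1\ell^2(4\ell)^\nu$. Fubini's theorem and (9) give $\delta<\ell^3(4\ell)^\nu$.

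**3rd step: the sampling period.** In the last two cases, take an $(\varepsilon/2,0)$-safe sampled controller, first with $\tau\le1$. Let $u(\cdot)$ be its response to $y\equiv0$. Again (9) holds.

Call a sampling interval *active* if it meets $[0,3]$ and has $u_1>1/50$. By (9), fewer than $50\ell/\tau$ intervals are active. Outside them, $\psi\le\ell/50=\varepsilon/2$.

Suppose that, for some $(s_o,a)$, $\psi$ vanishes on all active intervals. Then a perturbation of size at most $\varepsilon/2$ keeps $z\equiv0$ when $b=1$, and the solution enters $X_u$. Hence, for every $(s_o,a)$, $\psi$ is positive somewhere on an active interval.

One interval serves a fraction at most $(\tau+2\ell)(4\ell)^\nu$ of the pairs $(s_o,a)$. Therefore
$$
1\le50\ell\,(4\ell)^\nu\Big(1+\frac{2\ell}\tau\Big).
$$
Since $\ell\le1/100$, this gives $\tau\le200\ell^2(4\ell)^\nu\le1/50$. Finally, a controller with period $\tau>1$ is also sampled with period $\tau/\lceil\tau\rceil\in(1/2,1]$, which has just been excluded. ∎

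## V. The Converse Problem

Theorem 1 allows us to test the existence of an ideal robustly safe controller by finitely many inequalities. As in [1], they involve only the nominal plant and contain no margin.

**Definition 5 (Barrier family).** A barrier family consists of $\tau>0$, a finite set $Q$, inputs $u_q\in U$, and smooth functions $B_q:[0,\tau]\times\mathbb R^n\to\mathbb R$, $q\in Q$, with the following properties. We write $K_q(t):=\{x:B_q(t,x)\le0\}$.

- **B1.** $B_q>0$ on $[0,\tau]\times X_u$.
- **B2.** If $B_q(t,x)=0$, then $\partial_tB_q(t,x)+\langle\nabla_xB_q(t,x),\zeta\rangle<0$ for all $\zeta\in F(x,u_q)$.
- **B3.** If $S$ is $X_o$ or one of the sets $K_q(\tau)$, then for each $y\in\mathbb R^p$ there is $q'\in Q$ with $B_{q'}(0,\cdot)<0$ on $S\cap h^{-1}(y)$.

A sampled controller is *finite-state* if it is a finite automaton that reads each sample through a finite partition of $\mathbb R^p$.

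**Theorem 3.** *Let Assumption 1 hold, let $X_o$ be compact, and let $\Omega$ be bounded. The following statements are equivalent.*

- **S31.** *Some controller is $(\varepsilon,0)$-safe for some $\varepsilon>0$.*
- **S32.** *There is a barrier family.*
- **S33.** *Some finite-state sampled controller is $(\varepsilon,\delta)$-safe for some $\varepsilon,\delta>0$.*

*Proof.* Clearly S33 implies S31.

**S31 implies S32.** We may assume $\varepsilon\le1$. By Theorem 1 and Remark 1, there is an $(\varepsilon_1,0)$-safe sampled controller with $\varepsilon_1:=\varepsilon/2$. Let $\tau$ be its period, and put
$$
\rho:=\min\Big\{\frac{\varepsilon_1}2,\ \frac{\varepsilon_1}{L+1/\tau}\Big\},\qquad r:=\frac\rho3\,e^{-(L+1)\tau}.
$$
For a sequence $q=(y_0,\dots,y_k)$, let $I(q)\subset\Omega$ be the set of endpoints $x(k\tau)$ of the $(\varepsilon_1,0)$-solutions from $X_o$ with $h(x(i\tau))=y_i$ for all $i\le k$. Let $u_q$ be the input applied next.

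Cover $\Omega$ by finitely many sets of diameter at most $r$. Classify the nonempty sets $I(q)$ according to which members of the cover they meet, and keep one sequence from each class. This gives a finite set $Q$ such that every nonempty $I(q)$ lies in $I(q')+r\mathbb B$ for some $q'\in Q$.

For $q\in Q$, the solutions of $\dot x\in F(x,u_q)$ from $I(q)$ stay at distance more than $\varepsilon_1\ge2\rho$ from $X_u$ on $[0,\tau]$. Let $B_q$ be given by Lemma 2 in the Appendix. Properties (b) and (c) of that lemma give B1 and B2.

To check B3, take $x\in K_q(\tau)$. By (b), one of these solutions, say $\phi$, has $|x-\phi(\tau)|<\rho$. The path
$$
t\mapsto\phi(t)+\frac t\tau\big(x-\phi(\tau)\big)
$$
stays in $\Omega$ and solves the inclusion with a perturbation of size at most $(L+1/\tau)\rho\le\varepsilon_1$. Hence $K_q(\tau)\cap h^{-1}(y)\subset I(q,y)$. Also $X_o\cap h^{-1}(y)=I(y)$. Each of these sets lies in some $I(q')+r\mathbb B$ with $q'\in Q$, and $B_{q'}(0,\cdot)<0$ there by (a).

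**S32 implies S33.** By B1, each set $\{B_q\le0\}$ is a compact subset of $[0,\tau]\times\Omega$. Choose $\varepsilon>0$ smaller than the distance from each of these sets to $[0,\tau]\times X_u$.

By compactness and continuity, after decreasing $\varepsilon$, the inequality in B2 holds for all $\zeta\in F(x,u_q)+\varepsilon\mathbb B$ on a neighborhood of $\{B_q=0\}$. So $B_q(t,x(t))$ cannot pass from nonpositive to positive values along $\dot x\in F(x,u_q)+\varepsilon\mathbb B$.

Let $S$ be one of the compact sets in B3. For each $\bar y\in\mathbb R^p$, compactness gives $q'\in Q$ and $\bar\rho>0$ such that
$$
|x|_S\le\bar\rho,\quad |h(x)-\bar y|\le2\bar\rho\quad\Longrightarrow\quad B_{q'}(0,x)<0 .
$$
Cover the compact set $h(S+\mathbb B)+\mathbb B$ by finitely many of the open balls with center $\bar y$ and radius $\bar\rho$. Let $\pi(S,y)$ be the label $q'$ of the first ball containing $y$, and let it be a fixed label if there is none. Take $\varepsilon,\delta\in(0,1]$ below all the radii used, for all $S$.

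Define the automaton
$$
q_0:=\pi(X_o,y(0)),\qquad q_{k+1}:=\pi\big(K_{q_k}(\tau),\,y((k+1)\tau)\big),
$$
and apply $u_{q_k}$ on $[k\tau,(k+1)\tau)$. By induction, every $(\varepsilon,\delta)$-solution starting within $\varepsilon$ of $X_o$ satisfies $x(t)\in K_{q_k}(t-k\tau)$ on $[k\tau,(k+1)\tau]$. Hence the controller is $(\varepsilon,\delta)$-safe. ∎

## VI. Conclusion

For bounded Lipschitz plants with a regular output map, robustness to perturbations of the dynamics can always be exchanged for robustness to sensor errors and sampling. The exchange requires a new controller, but its rate does not depend on the old one, and its exponents are optimal in the Lipschitz class. On bounded safe regions with compact initial sets, every safety task that an ideal output feedback solves with a positive margin can be solved by a finite automaton with a noisy sensor, and certified by finitely many barrier functions.

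We do not know whether smooth plants admit better exponents. We also do not know whether the qualitative result extends to analytic or piecewise linear sensors with singularities, since Example 1 uses a smooth function that is not analytic.

## Appendix: Intermediate Results

**Lemma 1.** *Let Assumption 1 hold, and put $A:=2L+2$ and $A':=A+L(1+LA)$. Let $\varepsilon\in(0,1]$, $\xi_o+\varepsilon\mathbb B\subset\Omega$, and $0<T<\varepsilon/A'$. Let $w:[0,T]\to A\mathbb B$ be measurable, and let $\hat y$ be absolutely continuous with*
$$\hat y(0)=h(\xi_o),\qquad |\dot{\hat y}-Dh(\xi_o)w|\le\beta\le1\quad\text{almost everywhere}.$$
*Then there is an absolutely continuous $\xi:[0,T]\to\Omega$ with $\xi(0)=\xi_o$ and $h(\xi)=\hat y$ such that, almost everywhere,*
$$|\dot\xi|\le A',\qquad |\dot\xi-w|\le L\beta+L^2AA'T .$$

*Proof.* By Carathéodory's existence theorem, the equation
$$
\dot\xi=w+Dh(\xi)^+\big(\dot{\hat y}-Dh(\xi)w\big),\qquad \xi(0)=\xi_o,
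$$
has a local solution. While it stays in $\xi_o+\varepsilon\mathbb B$, we have
$$|\dot\xi-w|\le L\big(\beta+LA|\xi-\xi_o|\big),$$
and hence $|\dot\xi|\le A'$. Since $A'T<\varepsilon$, the solution extends to $[0,T]$ with $|\xi-\xi_o|\le A'T$. This gives both bounds. Finally, $Dh(\xi)\dot\xi=\dot{\hat y}$, so $h(\xi)=\hat y$. ∎

**Lemma 2.** *Let Assumption 1 hold, and let $u\in U$, $\tau>0$, $\rho\in(0,1/2]$, and $r:=\rho e^{-(L+1)\tau}/3$. Suppose that all solutions of $\dot x\in F(x,u)$ from a nonempty set $I$ stay at distance at least $2\rho$ from $X_u$ on $[0,\tau]$. Let $R(t)$ be the set they reach at time $t$. Then there is a smooth function $B$ on $[0,\tau]\times\mathbb R^n$ such that:*

- *(a) $B(0,\cdot)<0$ on $I+r\mathbb B$;*
- *(b) $B(t,x)\le0$ implies $|x|_{R(t)}<\rho$;*
- *(c) $B(t,x)=0$ implies $\partial_tB+\langle\nabla_xB,\zeta\rangle<0$ for all $\zeta\in F(x,u)$.*

*Proof.* The solutions from $I$ have speed at most $L$ and extend to $[0,\tau]$. Hence
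$$V(t,x):=e^{-(L+1)t}\min\{1,|x|_{R(t)}\}$$
is Lipschitz. The relatively open set $\mathcal O:=\{(t,x):|x|_{R(t)}<2\rho\}$ lies in $[0,\tau]\times\Omega$.

Take $(t,x)\in\mathcal O$ with $t<\tau$, together with $\zeta\in F(x,u)$ and $x'\in R(t)$. The projection of $\zeta$ onto $F(\cdot,u)$ is a continuous vector field. Let $\phi$ be one of its integral curves from $x'$. Then
$$|\dot\phi(s)-\zeta|\le L|\phi(s)-x|\le L\big(|x'-x|+Ls\big).$$
Integrating and taking the infimum over $x'$ gives, for small $s>0$,
$$
|x+s\zeta|_{R(t+s)}\le(1+Ls)\,|x|_{R(t)}+L^2s^2 .
$$
Therefore, at almost every point of $\mathcal O$,
$$
\partial_tV+\langle\nabla_xV,\zeta\rangle\le-V\qquad\forall\zeta\in F(x,u).
$$

Let $V_\lambda$ be a mollification of $V$ with radius $\lambda$, defined for times in $[\lambda,\tau-\lambda]$, and set
$$\tilde V(t,x):=V_\lambda\big(\lambda+(1-2\lambda/\tau)t,\ x\big).$$
Since $V$ is Lipschitz and $F(\cdot,u)$ is Lipschitz on $\Omega$, a sufficiently small $\lambda$ gives $|\tilde V-V|<r$ everywhere and
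$$
\partial_t\tilde V+\langle\nabla_x\tilde V,\zeta\rangle\le-V+r\qquad\text{whenever }|x|_{R(t)}\le\rho,\ \zeta\in F(x,u).
$$
Put $B:=\tilde V-2r$. On $I+r\mathbb B$ we have $V(0,\cdot)\le r$, which gives (a). If $B\le0$, then $V<3r$, which gives (b). If $B=0$, then also $V>r$, which gives (c). ∎
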